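# Limits of Pre-Equalized Multiuser Detection for Random Access with Large Code Banks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pre-equalized random access, each of $M$ terminals picks one of $K$ codes, shapes it with a noisy estimate of its own channel, and sends it over $L$ shared subcarriers. The base station must find every active code. We study the least possible $L$ over all codes, pre-equalizers and detectors. We assume independent Rayleigh fading across terminals and subcarriers, a single-antenna receiver without channel knowledge, no prescribed peak power, and $K=\lceil M^\kappa\rceil$ with fixed $\kappa>2$ and $M\to\infty$. Let $\rho$ be the ratio of the channel variance that the estimate explains to the variance that it leaves unexplained.

We show that $(1+o(1))M\log M/\Psi(\rho)$ subcarriers suffice for every $\kappa$, where $\Psi$ is given by a Poisson formula for a single subcarrier. A strong converse shows that, for all but countably many $\rho$, this coefficient of $M\log M$ is optimal in the limit of large $\kappa$. Two explicit laws follow. First, pre-equalization has a threshold. For $\rho<1$ and sufficiently large $\kappa$, the optimal coefficient is $6/\pi^2\approx0.608$ and is attained without the estimates, whereas for every $\rho>1$ it is below $0.503$. Second, as $\rho\to\infty$, the optimal coefficient is asymptotic to $6.176\ldots/\rho^2$, uniformly in $\kappa>2$.

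## I. Introduction

Machine-type terminals in an OFDMA cell ask for bandwidth by random access. Each terminal picks a code from a common bank and sends it over reserved subcarriers. The base station (BS) must work out from the superposition which codes were sent. Reserved subcarriers carry no payload, so one wants to use as few as possible.

Hyder [1] proposed that the terminals use channel reciprocity to pre-equalize their codes. Their channel estimates are noisy, and the resulting interference grows with the transmitted power. The work in [1] fixes binary codes and zero-forcing, and develops two detectors. Its guarantee for the correlation detector needs normalized cross-correlations below $1/(2M)$. By the usual rank bound, this forces $L=\Omega(M^2)$ when $K\ge M^2$. It leaves open how much a noisy estimate is worth when the whole scheme can be chosen freely.

Multiuser detection was cast as sparse recovery in [2], and the identification cost of the Gaussian channel without fading was found in [3]. Robin and Erkip [4], [5] treat fast Rayleigh fading without channel knowledge. For on-off codes and one-bit energy detection, they find the exact cost when $M$ is bounded and give bounds when it grows. In cascaded group testing, where a test reveals its first defective item, about $M\log M$ tests are known to suffice for any population size [6]. To our knowledge, no earlier result optimizes exact user detection over pre-equalizers, or gives a converse that covers all of them.

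We use several known ideas. Geometrically spaced power levels are standard for noncoherent channels [7]. Sending a pulse at the most favorable of many candidate positions comes from the single-user schemes of [8], [9]. Showing by positive correlation that some item is masked in every test, and cleaning up after approximate recovery, come from group testing [10], [11].

The contributions are as follows. They all concern the independent Rayleigh model of Section II, with $K=\lceil M^\kappa\rceil$, $\kappa>2$, $M\to\infty$ and no prescribed peak power.

1. We construct schemes with $(1+o(1))M\log M/\Psi(\rho)$ subcarriers, whatever the value of $\kappa$. When $\rho>1$, a terminal pre-equalizes only on a few strong subcarriers and reports its choices within the same transmission.
2. We prove a strong converse for transmitters that depend arbitrarily on their whole estimate vector. It matches the construction as $\kappa\to\infty$ at every right-continuity point of $\Psi$. Its main new tool is a Gaussian maximal inequality with constant exactly one.
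3. We locate a jump at $\rho=1$, where the estimate explains half of the channel variance. Below it, for sufficiently large $\kappa$, no pre-equalizer improves the leading coefficient $6/\pi^2$. Anywhere above it, the coefficient falls by more than 17%.
4. We show that the optimal coefficient is asymptotic to $6.176\ldots/\rho^2$ for large $\rho$, uniformly in $\kappa>2$.

**Notations:** Logarithms are natural. $\mathsf E$ denotes expectation, $t^+=\max(t,0)$, and $\delta_v$ is a unit mass at $v$. $\mathcal{CN}(u,\sigma^2)$ is the circular complex Gaussian law. "With high probability" means with probability tending to one as $M\to\infty$.

## II. Data Model and Problem Statement

### A. General System Model

Terminal $m\in\{1,\dots,M\}$ chooses an index $k_m$ uniformly from $\{1,\dots,K\}$, independently of everything else. It sends $x_{l,m}$ on subcarrier $l$. The BS receives

$$y_l=\sum_{m=1}^M\big(\sqrt\rho\,g_{l,m}+\tilde g_{l,m}\big)x_{l,m}+\vartheta_l,\qquad l=1,\dots,L.\tag{1}$$

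All $g_{l,m}$, $\tilde g_{l,m}$ and $\vartheta_l$ are independent $\mathcal{CN}(0,1)$, and $\rho\ge0$ is fixed. Terminal $m$ knows $\mathbf g_m=(g_{l,m})_l$. The BS knows none of these variables. The parameters $M,K,\rho$ are known to all.

### B. Pre-Equalization

In [1] the estimate is $h+e$ and the uplink channel is $\alpha h+\eta$, with independent centered complex Gaussians $h,e,\eta$. Regressing the channel on the estimate and rescaling gives (1) with

$$\rho=\frac{|\alpha|^2\sigma_h^4}{|\alpha|^2\sigma_h^2\sigma_e^2+\sigma_\eta^2(\sigma_h^2+\sigma_e^2)}.$$

Independence across subcarriers is also assumed in the analysis of [1].

We allow every measurable transmitter

$$(x_{l,m})_l=F(k_m,\mathbf g_m,\omega_m),$$

where the $\omega_m$ are i.i.d. private random seeds. This covers any code matrix with any pre-equalizer. It also covers subcarrier selection and joint coding of the index and the estimates.

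### C. Formal Problem Statement

A *scheme* consists of $F$ and a detector $\hat{\mathcal S}(\mathbf y)$, which we may take to be deterministic. Put

$$\mathcal S=\{k_1,\dots,k_M\},\qquad P_e=\Pr(\hat{\mathcal S}\ne\mathcal S).$$

Throughout, $K=\lceil M^\kappa\rceil$ with fixed $\kappa>2$. The indices are then distinct with high probability, as [1] requires.

Fix $P_0\in(0,1)$, and let $L^*$ be the least $L$ for which some scheme has $P_e\le P_0$. Define

$$\mathsf C_-(\rho,\kappa)=\liminf_{M\to\infty}\frac{L^*}{M\log M},\qquad \mathsf C_+(\rho,\kappa)=\limsup_{M\to\infty}\frac{L^*}{M\log M}.$$

None of our bounds depends on $P_0$.

### D. The Capture Exponent

For a finite measure $\nu$ on $(0,\infty)$, let $V_\nu$ be the sum of the points of a Poisson process with intensity $\nu$. It represents the interfering power on one subcarrier. For $b>0$, define

$$\psi_b(\nu)=\int-\log\Pr(V_\nu\ge bv)\,\nu(dv),\qquad \Psi(b)=\sup_\nu\psi_b(\nu).\tag{2}$$

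Set $\Psi(0)=\pi^2/6$.

**Lemma 1.** The function $\Psi$ is finite and nondecreasing, and has the following properties.

1. $\Psi(b)=\pi^2/6$ for $b\le1$, and $\Psi(b)>1.99$ for $b>1$.
2. For $b\ge1$, the supremum in (2) may be restricted to measures $n\sum_{i=1}^r\delta_{v_i}$ with $n>0$.
3. As $b\to\infty$,
$$\frac{\Psi(b)}{b^2}\to\psi_\infty:=\max_{\tau>0}\frac{\tau^2}{4(e^\tau-1)}=0.16190\ldots$$

**Proof:** See Appendix A. ∎

### E. Main Result

**Theorem 1.** Consider model (1) with fixed $\rho\ge0$ and $\kappa>2$.

(a) For every $a>1/\Psi(\rho)$ there are schemes with $L\le aM\log M$ and $P_e\to0$. Each terminal sends $O(\log M)$ nonzero symbols, with powers bounded by a constant depending on $\rho,\kappa,a$. Detection takes time polynomial in $M$. For $\rho\le1$, the schemes ignore the estimates.

(b) For every $\beta\in(0,1)$ there is a constant $A_\beta$, depending only on $\beta$, with the following property. Suppose that $b>\max\{\rho/\beta,1/2\}$ and

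$$a<\left(\Psi(b)+\frac{A_\beta(1+b)}{\kappa-1}\right)^{-1}.$$

Then $P_e\to1$, uniformly over all schemes with $L\le aM\log M$.

(c) If $\rho<1$, there is a finite $\kappa_0(\rho)$ such that, for $\kappa>\kappa_0(\rho)$, the conclusion of (b) holds for every $a<6/\pi^2$.

Parts (b) and (c) need no power constraint. The schemes in (a) have average power $O(1/M)$ per subcarrier. The theorem therefore also holds under any fixed positive average power constraint.

**Corollary 1.** In the same setting, the following statements hold.

1. If $\Psi$ is right-continuous at $\rho$, which excludes at most countably many values, then
$$\lim_{\kappa\to\infty}\mathsf C_\pm(\rho,\kappa)=1/\Psi(\rho).$$
2. If $\rho<1$ and $\kappa>\kappa_0(\rho)$, then $\mathsf C_\pm(\rho,\kappa)=6/\pi^2$. If $\rho>1$, then $\mathsf C_+(\rho,\kappa)<0.503$ for every $\kappa>2$.
3. As $\rho\to\infty$, uniformly in $\kappa>2$,
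$$\rho^2\,\mathsf C_\pm(\rho,\kappa)\to1/\psi_\infty=6.176\ldots$$

**Proof:** Statement 2 follows from (a), (c) and Lemma 1. It also gives statement 1 for $\rho<1$. For $\rho\ge1$, every $b>\rho$ is admissible in (b) for some $\beta$. Letting $\kappa\to\infty$ and then $b\downarrow\rho$ gives statement 1.

For statement 3, take $b=\rho/\beta+1$. For all $\kappa>2$,

$$\frac1{\Psi(b)+A_\beta(1+b)}\le\mathsf C_-\le\mathsf C_+\le\frac1{\Psi(\rho)}.$$

Multiply by $\rho^2$, let $\rho\to\infty$ using Lemma 1, and then let $\beta\uparrow1$. ∎

The following picture motivates (2). A terminal can find a subcarrier with $|g|^2\approx T$ among about $e^T$ candidates. A pulse of power $v$ sent there arrives with power about $\rho vT$. The BS must search all the candidates, and the largest of $e^T$ interference samples of variance $V$ has power about $VT$. So the pulse stands out when $\rho v>V$. For $\rho\le1$, at most one terminal per subcarrier can satisfy this. For $\rho>1$, two terminals of equal power can.

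## III. Pulse Based Code Detectors

### A. Frames

Fix $a,n>0$ and an integer $r$. From a band of $\lfloor aM\log M\rfloor$ subcarriers, form $d$ disjoint frames of size $B$, where

$$B=\lceil M/n\rceil,\qquad d=\lfloor aM\log M/B\rfloor=(an+o(1))\log M.$$

In each frame, a terminal has one pulse of each *type* $i=1,\dots,r$.

Suppose that the terminals independently place their pulses on uniformly random ordered $r$-tuples of distinct subcarriers. Fix one terminal, and count the other pulses of each type on each of its $r$ subcarriers. Another terminal contributes to a given count with probability $1/B$, and to two counts with probability $O(B^{-2})$. Hence:

**(P)** These $r^2$ counts converge jointly to independent Poisson variables of mean $n$.

We also use two union bounds. If $X$ is binomial with parameters $d,t$, and $0<\delta\le1/2$, then

$$\Pr(X\ge\delta d)\le2^dt^{\delta d},\qquad \Pr(X\ge(1-\delta)d)\le e^{dH(\delta)}t^{(1-\delta)d},\tag{3}$$

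where $H$ is the binary entropy.

### B. Detector-I: No Pre-Equalization

Fix an integer $q$ and a number $\Gamma\ge2$. A random *ladder code* is drawn independently in each frame, as follows. Its pulses occupy a uniformly random ordered $r$-tuple of distinct subcarriers. Pulse $i$ receives an independent uniform level

$$j\in\{(r-i)q+1,\dots,(r-i+1)q\}$$

and has amplitude $\Gamma^j/\sqrt{1+\rho}$.

A pulse of level $j$ on subcarrier $l$ *matches* if $\Gamma^{2j-1}<|y_l|^2\le\Gamma^{2j+1}$. Detector-I accepts a code if it has a matching pulse in at least $\delta d$ frames.

**Lemma 2.** Fix $a>0$, $\kappa'>1$ and $0<\psi<\pi^2/6$. There are $n,r,q,\Gamma,\delta$, independent of $M$, for which the following holds for large $M$. Draw at most $M^{\kappa'}$ independent ladder codes, and send those with any $M$ fixed distinct indices. Then each sent code is rejected with probability at most $M^{-a\psi}$. The probability that some unsent code is accepted is at most $1/M$.

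**Proof:** See Appendix B. ∎

For $a>6/\pi^2$, choose $\psi>1/a$ and take a union bound over the terminals. The average error probability tends to zero, so some deterministic bank has this property too. This proves Theorem 1(a) for $\rho\le1$.

### C. Detector-II: Selective Pre-Equalization

Let $\rho>1$ and $a>1/\Psi(\rho)$. By Lemma 1, choose $\nu=n\sum_{i=1}^r\delta_{v_i}$ with $a\psi_\rho(\nu)>1$.

Scaling all $v_i$ by a common factor does not change $\psi_\rho(\nu)$. Only finitely many nonnegative integer combinations $V$ of $v_1,\dots,v_r$ lie below $\rho\max_iv_i$. After scaling up, there is therefore an $\eta\in(0,1)$ such that, for every such combination and every $i$,

$$V<\rho v_i\quad\Longrightarrow\quad 1+V\le(1-\eta)^2\rho v_i.\tag{4}$$

The scheme uses a main band of $d$ frames and an auxiliary band of at most $\epsilon M\log M$ subcarriers. Fix a large constant $T$, and put $N=\lceil Te^T\rceil$. In each main frame, each index $k$ receives $r$ ordered lists of $N$ subcarriers. These $rN$ subcarriers are distinct and uniformly random, independently across frames and indices.

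**Table I. Transmitter and Detector-II**

| Step | Operation |
|---|---|
| Terminal, 1 | In each frame and each list $i$, find the first subcarrier with $\lvert g_{l,m}\rvert^2\ge T$. Send $\sqrt{v_iT}/g_{l,m}$ there. If there is none, omit this pulse. |
| Terminal, 2 | Form a *report* containing $k_m$ and the $rd$ chosen list positions, with 0 for an omitted pulse. |
| Terminal, 3 | Send the ladder code of this report in the auxiliary band. |
| BS, 1 | Apply Detector-I to the auxiliary band. |
| BS, 2 | In the main band, put $\hat V_l=\sum v_i$ and $z_l=y_l-\sum\sqrt{\rho v_iT}$. The sums run over the pulses that the accepted reports place on $l$. |
| BS, 3 | Call $l$ *$i$-hot* if $\hat V_l<\rho v_i$ and $\lvert z_l\rvert^2\ge(1-\eta)\rho v_iT$. A frame *scores* for $k$ if, for some $i$, list $i$ of $k$ contains an $i$-hot subcarrier. |
| Output | All indices in accepted reports, and all indices with at least $\delta d$ scoring frames. |

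There are $K(N+1)^{rd}=M^{O(1)}$ possible reports. Each receives an independent ladder code, with parameters chosen separately by Lemma 2. Both bands are sent at once, without feedback. A main-band pulse of type $i$ has power at most $v_i$.

### D. Performance Analysis

**Lemma 3.** For every $\epsilon\in(0,1)$, the constants $\delta,T$ and the auxiliary parameters can be chosen so that the error probability of Table I, averaged over lists and ladder codes, tends to zero.

**Proof:** See Appendix C. ∎

Since $\epsilon$ is arbitrary and there are polynomially many reports, this completes the proof of Theorem 1(a).

## IV. Lower Bound for Arbitrary Schemes

We first show that, with too few subcarriers, some terminal is weak on all of them. We then show that channel knowledge cannot make this terminal identifiable.

### A. Buried Terminals

For any scheme, put

$$v_{l,m}=|x_{l,m}|^2,\qquad I_{l,m}=\sum_{j\ne m}v_{l,j},\qquad \gamma_{l,m}=\frac{v_{l,m}}{I_{l,m}}.$$

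Here $0/0=0$, and $v/0=\infty$ for $v>0$. The vectors $\mathbf v_m=(v_{l,m})_l$ are i.i.d., though their coordinates may be dependent.

For $b,c>0$, let $f(\gamma)=e^{-c\gamma}\mathbf 1\{b\gamma\le1\}$, and define

$$\Psi(b,c)=\sup_\nu\int-\log\mathsf Ef(v/V_\nu)\,\nu(dv).$$

**Lemma 4.** For all $b,c>0$,

$$\Psi(b)\le\Psi(b,c)\le\Psi(b)+c(1+1/b).$$

If $b<1$ and $c\le c_b:=\dfrac{b^3(1-b)}{4(1+b)^3}$, then $\Psi(b,c)=\pi^2/6$.

**Proof:** See Appendix D. ∎

**Lemma 5.** Fix $b,c>0$ and $\epsilon,\delta\in(0,1)$. Suppose that $L\le(1-\epsilon)M\log M/\Psi(b,c)$. With high probability, uniformly in $L$ and in the law of $\mathbf v_1$, some terminal $m$ satisfies

$$b\max_l\gamma_{l,m}\le1+\delta,\qquad c\sum_l\gamma_{l,m}\le(1+\delta)\log M.\tag{5}$$

**Proof:** See Appendix E. ∎

### B. A Maximal Inequality

Let $\mu=\mathcal{CN}(0,1)$ and fix $\beta\in(0,1)$. For $g\in\mathbb C$ and $s\in[0,1]$, define

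$$\mathcal W(g,s)=\big\{\mathcal{CN}(u,1+z):\ |u|^2\le\beta s|g|^2,\ 0\le z\le2s\big\}.$$

**Lemma 6.** There are $p>3$ and $A_\beta>0$, depending only on $\beta$, such that for every $L$ and every Borel set $D\subset\mathbb C^L$,

$$\int\sup\Big\{e^{-A_\beta\sum_ls_l}\big[(W_1\otimes\dots\otimes W_L)(D)\big]^p\Big\}\,\mu^{\otimes L}(d\mathbf g)\le\mu^{\otimes L}(D).$$

The supremum is over all $s_l\in[0,1]$ and $W_l\in\mathcal W(g_l,s_l)$.

**Proof:** See Appendix F. ∎

The supremum is inside the integral, so the lemma covers any dependence of the transmitter on $\mathbf g$. The constant on the right must be one in the case $L=1$, because any larger constant would be raised to the power $L$.

### C. Proof of Theorem 1(b) and (c)

Let $b>\max\{\rho/\beta,1/2\}$, and choose $c>A_\beta b/(\kappa-1)$. We prove that $P_e\to1$ whenever $a<1/\Psi(b,c)$.

Choose $\delta\in(0,1)$ so that $b_1=b/(1+\delta)\ge\max\{\rho/\beta,1/2\}$. Let $\Pi$ be the conditional probability of correct detection given all the triples $(k_j,\mathbf g_j,\omega_j)$. Let $E_m$ be the event that (5) holds and that no other terminal chose $k_m$. By Lemma 5 and $\kappa>2$, we have $\Pr(\bigcup_mE_m)\to1$.

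Fix $m$. Condition on $\omega_m$ and on the triples of all other terminals. The observation is then equivalent to

$$\tilde y_l=\frac{y_l-\sqrt\rho\sum_{j\ne m}g_{l,j}x_{l,j}}{\sqrt{1+I_{l,m}}},\qquad l=1,\dots,L.$$

Given also $k_m$ and $\mathbf g_m$, these variables are independent with laws $\mathcal{CN}(u_l,1+z_l)$, where

$$z_l=\frac{v_{l,m}}{1+I_{l,m}}\le\gamma_{l,m},\qquad |u_l|^2=\rho|g_{l,m}|^2z_l.$$

Put $s_l=b_1z_l$. On $E_m$ we have $s_l\le1$, the law of $\tilde y_l$ belongs to $\mathcal W(g_{l,m},s_l)$, and $\sum_ls_l\le(b/c)\log M$.

For each index $k$ not chosen by the others, let $D_k$ be the set of $\tilde{\mathbf y}$ on which the detector outputs $\{k_j:j\ne m\}\cup\{k\}$. These sets are disjoint. On $E_m\cap\{k_m=k\}$, the conditional probability of $D_k$ is $\Pi$. Lemma 6 therefore gives

$$\mathsf E_{\mathbf g_m}\big[\mathbf 1_{E_m}\Pi^p\mid k_m=k\big]\le M^{A_\beta b/c}\,\mu^{\otimes L}(D_k).$$

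Average over $k$, remove the conditioning, and sum over $m$. This yields

$$(1-P_e)^p\le\mathsf E\,\Pi^p\le\Pr\Big(\bigcap_mE_m^c\Big)+M^{1+A_\beta b/c-\kappa}\longrightarrow0.$$

For (b), take $c$ sufficiently close to $A_\beta b/(\kappa-1)$ and use the first part of Lemma 4.

For (c), choose $\beta\in(\rho,1)$, then $b\in(\max\{\rho/\beta,1/2\},1)$, and take $c=c_b$. The second part of Lemma 4 gives the claim with $\kappa_0=\max\{2,\,1+A_\beta b/c_b\}$. ∎

## V. Conclusion

For independent Rayleigh subcarriers and code banks of large polynomial size, the value of a noisy channel estimate is governed by the capture exponent $\Psi$. An estimate that explains less than half of the channel variance does not improve the leading coefficient. A better estimate improves it by a fixed amount at once, and for large $\rho$ the saving grows quadratically.

We have not determined the exact coefficient for fixed $\kappa$ when $\rho\ge1$, for $\kappa\le\kappa_0(\rho)$ when $\rho<1$, or its large-$\kappa$ limit at jumps of $\Psi$ such as $\rho=1$. The results are asymptotic. The constructions need a very large dynamic range and are not proposed for the code lengths of present standards.

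## Appendix A: Proof of Lemma 1

*Upper bound.* Fix $b$ and $\nu$. Let $v(u)$, $u>0$, be a nonincreasing function such that $\nu$ is the image of the measure $b\,du$ restricted to $\{v>0\}$. We can realize $V_\nu$ as the sum of $v(U)$ over the points $U$ of a Poisson process of rate $b$ on $(0,\infty)$. Then

$$\psi_b(\nu)=b^2\int_0^\infty J(u)\,du,\qquad J(u)=-\frac1b\log\Pr\big(V_\nu\ge bv(u)\big),$$

and $J$ is nonincreasing.

Split $(0,u]$ into $j=\lceil b\rceil$ equal intervals. If each contains a point, then $V_\nu\ge bv(u)$. Hence

$$J(u)\le-\frac jb\log\big(1-e^{-bu/j}\big).\tag{6}$$

Since $\int_0^\infty-\log(1-e^{-u})\,du=\pi^2/6$, we obtain $\Psi(b)\le\lceil b\rceil^2\pi^2/6$. Monotonicity on $(0,\infty)$ is immediate from (2).

*Statement 1.* Take $\nu=n\sum_{i=1}^r\delta_{\Gamma^{-i}}$, and let $X_i$ be the Poisson count at $\Gamma^{-i}$. If $X_1=\dots=X_{i-1}=0$ and $X_i<b$, then $V_\nu<b\Gamma^{-i}$ for all sufficiently large $\Gamma$. Letting $\Gamma\to\infty$ and then $r\to\infty$ gives

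$$\Psi(b)\ge n\sum_{i\ge1}-\log\Big(1-e^{-(i-1)n}\Pr(X_1<b)\Big).$$

For $b\le1$, the right side tends to $\pi^2/6$ as $n\downarrow0$. For $b>1$, take $n=\log2$. The first eight terms give

$$\Psi(b)\ge(\log2)\sum_{i=1}^8-\log\big(1-(1+\log2)2^{-i}\big)=1.993\ldots$$

*Statement 2.* For $b\ge1$, (6) gives $J(u)\le-2\log(1-e^{-u/2})$. Given $\epsilon>0$, choose $n\in(0,1)$ and $r$ so that this majorant has integral at most $\epsilon$ outside $[n,rn]$. This choice does not depend on $b$ or $\nu$.

Put $v_i=v(in)$, and now let $X_i$ count the points in $((i-1)n,in]$. The $X_i$ are independent Poisson variables of mean $bn$, and $V_\nu\ge\sum_iX_iv_i$. Therefore

$$\frac{\psi_b(\nu)}{b^2}\le\epsilon+n\sum_{i=1}^rJ_i,\qquad J_i=-\frac1b\log\Pr\Big(\sum_{j=1}^rX_jv_j\ge bv_i\Big).\tag{7}$$

The term $n\sum_iJ_i$ equals $b^{-2}\psi_b(bn\sum_i\delta_{v_i})$, with zero $v_i$ omitted. This proves statement 2.

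*Statement 3.* For any $t,\tau>0$, the Chernoff bound gives

$$\psi_b(bt\,\delta_1)\ge b^2\big(t\tau-t^2(e^\tau-1)\big).$$

Optimizing over $t$ and $\tau$ shows that $\Psi(b)\ge\psi_\infty b^2$.

For the reverse bound, start from (7). Let $\lambda_i\ge0$ be the least number such that

$$n\sum_jv_jh_{ij}\ge v_i,\qquad\text{where } h_{ij}=e^{\lambda_iv_j}.$$

Equality holds if $\lambda_i>0$. In that case $nv_1h_{i1}\le v_i\le v_1$. So in all cases $1\le h_{ij}\le1/n$.

The event in $J_i$ occurs if $X_j\ge bnh_{ij}$ for every $j$. Stirling's formula gives, uniformly in $\nu$ as $b\to\infty$,

$$J_i\le n\sum_j(h_{ij}\log h_{ij}-h_{ij}+1)+o(1)=\tau_i-n\sum_j(h_{ij}-1)+o(1),$$

where $\tau_i=\lambda_iv_i$. Two applications of the arithmetic-geometric mean inequality give $(h_{ij}+h_{ji})/2\ge e^{\sqrt{\tau_i\tau_j}}$. With $S_k=n\sum_i\tau_i^{k/2}$, it follows that

$$n\sum_iJ_i\le S_2-\sum_{k\ge1}\frac{S_k^2}{k!}+o(1).$$

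If $S_1=0$, the right side is $o(1)$. Otherwise put $\tau=(S_2/S_1)^2$. Jensen's inequality with weights $n\sqrt{\tau_i}/S_1$ gives $S_k\ge S_1\tau^{(k-1)/2}$, that is, $S_k^2\ge S_2^2\tau^{k-2}$. Thus

$$n\sum_iJ_i\le S_2-S_2^2\,\frac{e^\tau-1}{\tau^2}+o(1)\le\psi_\infty+o(1).$$

Since $\epsilon$ in (7) is arbitrary, the proof is complete. ∎

## Appendix B: Proof of Lemma 2

Choose $n,r,\psi'$ such that

$$\psi<\psi'<n\sum_{i=1}^r-\log(1-e^{-in}).$$

Given the codes, the $y_l$ are independent centered Gaussians. Their variances are $\sigma_l^2=1+\sum\Gamma^{2j}$, where the sum runs over the pulses on $l$. Hence the variables $\xi_l=|y_l|^2/\sigma_l^2$ are i.i.d. standard exponentials, independent of the codes.

Call a sent pulse of type $i$ on subcarrier $l$ *clear* if:

- no other pulse of type at most $i$ lies on $l$;
- at most $\Gamma$ other pulses lie on $l$; and
- $1/\Gamma<\xi_l\le\Gamma/2$.

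For a clear pulse of level $j$, all other levels on $l$ are at most $j-1$. So $\Gamma^{2j}\le\sigma_l^2\le2\Gamma^{2j}$, and the pulse matches.

The probability that a given sent code has no clear pulse in a given frame does not depend on $q$. By (P), it tends to $\prod_i(1-e^{-in})$ when first $M\to\infty$ and then $\Gamma\to\infty$. Fix $\Gamma$ so that it is at most $e^{-\psi'/n}$ for large $M$.

Frames are independent. By (3), the rejection probability is at most

$$\exp\big(d[H(\delta)-(1-\delta)\psi'/n]\big)\le M^{-a\psi},$$

provided $\delta$ is small and $M$ is large.

An unsent code is independent of $\mathbf y$, and at most one level matches on any subcarrier. Given $\mathbf y$, its frames contain matches independently, each with probability at most $r/q$. It is therefore accepted with probability at most $2^d(r/q)^{\delta d}$. For a large constant $q$, this is at most $M^{-\kappa'-1}$. A union bound finishes the proof. ∎

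## Appendix C: Proof of Lemma 3

Condition on distinct indices $k_1,\dots,k_M$. We will choose $\delta$ first, then $T$, and then the auxiliary parameters.

*The auxiliary band.* Apply Lemma 2 with length coefficient $\epsilon$ and $\psi=3/2$. Let $\mathcal U$ be the set of terminals whose reports are rejected.

The reports are distinct. Given all lists and all main-band variables, the sent ladder codes are therefore i.i.d. with a fixed law. The set $\mathcal U$ depends only on these codes and on the auxiliary channel and noise. Hence $\mathcal U$ is independent of the lists and the main band.

We have $\mathsf E|\mathcal U|\le M^{1-3\epsilon/2}$. With high probability, $|\mathcal U|\le M^{1-\epsilon}$ and no false report is accepted. It thus suffices to fix a set $\mathcal U$ of at most this size, and to analyze the detector that uses exactly the reports of the other terminals.

Let $V_l$ be the sum of $v_i$ over the pulses sent on $l$, and put

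$$w_l=\sum_m\tilde g_{l,m}x_{l,m}+\vartheta_l.$$

Given the lists and estimates, the $w_l$ are independent centered Gaussians with variances at most $1+V_l$. The residual $z_l$ equals $w_l$ plus the terms $\sqrt{\rho v_iT}$ of the pulses sent on $l$ by $\mathcal U$.

*Missed codes.* Give each pulse a *nominal* subcarrier. This is its chosen subcarrier, or the first one of its list if the pulse is omitted. The estimates are i.i.d., so the chosen list positions are independent of the contents of the lists. The nominal tuples are consequently independent and uniform, and (P) applies.

For a pulse of type $i$ with nominal subcarrier $l$, let $V^\circ$ be the sum of $v_j$ over the other pulses nominally on $l$. Call the pulse *clear* if it is sent, $V^\circ<\rho v_i$, and $|w_l|\le\frac\eta2\sqrt{\rho v_iT}$.

A pulse is omitted with probability $(1-e^{-T})^N\le e^{-T}$. If $V^\circ<\rho v_i$, then (4) bounds the variance of $w_l$ by $(1+\rho)v_i\le2\rho v_i$. The last condition then fails with conditional probability at most $e^{-\eta^2T/8}$. By (P), a given terminal has no clear pulse in a given frame with probability at most

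$$e^{-\psi_\rho(\nu)/n}+re^{-T}+re^{-\eta^2T/8}+o(1).$$

Choose $1/a<\psi_1<\psi_2<\psi_\rho(\nu)$. For every sufficiently large fixed $T$, the last expression is at most $e^{-\psi_2/n}$ for large $M$. By (3), there is a $\delta>0$, independent of $T$, such that a given terminal has fewer than $2\delta d$ frames with a clear pulse with probability at most $M^{-a\psi_1}=o(1/M)$.

Call a frame *spoiled* for terminal $m$ if $m$ shares a nominal subcarrier there with a member of $\mathcal U\setminus\{m\}$. Frames are spoiled independently, each with probability at most $r^2M^{1-\epsilon}/B=O(M^{-\epsilon})$. By (3), the probability of at least $\delta d$ spoiled frames is $e^{-\Omega(\log^2M)}$.

With high probability, then, every terminal has a clear pulse in at least $\delta d$ unspoiled frames. For a member of $\mathcal U$, such a pulse has

$$\hat V_l\le V^\circ<\rho v_i,\qquad |z_l|^2\ge(1-\eta/2)^2\rho v_iT\ge(1-\eta)\rho v_iT.$$

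Its frame scores, so no active index is missed.

*False codes.* On a subcarrier unused by $\mathcal U$, we have $\hat V_l=V_l$ and $z_l=w_l$. By (4), given the lists and estimates, such subcarriers are $i$-hot independently, each with probability at most $e^{-T/(1-\eta)}$.

Only $o(B)$ subcarriers per frame are used by $\mathcal U$. By Hoeffding's inequality, with high probability the fraction of $i$-hot subcarriers is at most $2e^{-T/(1-\eta)}$ for every frame and every $i$.

The lists of an inactive index are independent of the hot sets. Given hot sets of this size, its frames score independently, each with probability at most

$$t_T=2r\lceil Te^T\rceil e^{-T/(1-\eta)}.$$

This tends to zero as $T\to\infty$. Choose $T$ so large that $2^dt_T^{\delta d}\le M^{-\kappa-1}$ for large $M$. By (3) and a union bound, no inactive index is accepted, with high probability. ∎

## Appendix D: Proof of Lemma 4

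We use the Mecke formula [12]. If $v_m$ are the points of the Poisson process, $V$ is their sum, and $G\ge0$, then

$$\mathsf E\sum_mG(v_m,V-v_m)=\int\mathsf E\,G(v,V_\nu)\,\nu(dv).$$

*First part.* The lower bound holds because $f(v/V)\le\mathbf 1\{V\ge bv\}$. For the upper bound, write

$$f(v/V)=\mathbf 1\{V\ge bv\}\,e^{-c\min(v/V,\,1/b)}.$$

Both factors are nondecreasing in $V$, so they are positively correlated. Together with Jensen's inequality, this gives

$$-\log\mathsf Ef(v/V_\nu)\le-\log\Pr(V_\nu\ge bv)+c\,\mathsf E\min(v/V_\nu,1/b).$$

Now $\min(v/V,1/b)\le(1+1/b)\,v/(v+V)$. The Mecke formula gives $\int\mathsf E[v/(v+V_\nu)]\,\nu(dv)\le1$, which proves the bound.

*Second part.* Let $b<1$, $c\le c_b$, and $w(v)=1-\mathsf Ef(v/V_\nu)$. We first prove that, if $\nu$ has total mass $u$, then

$$\int w\,d\nu\le1-e^{-u}.\tag{8}$$

Put $\gamma_m=v_m/(V-v_m)$ and $z_m=v_m/V$. Let $E$ be the event that some $b\gamma_m>1$. At most one point can satisfy this, because it implies $z_m>1/2$. Every point with $b\gamma_m\le1$ satisfies

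$$1-f(\gamma_m)\le c\gamma_m=c(1+\gamma_m)^2z_m(1-z_m)\le c(1+1/b)^2z_m(1-z_m).$$

By the Mecke formula,

$$\int w\,d\nu\le\Pr(E)+c(1+1/b)^2\,\mathsf E\sum_mz_m(1-z_m).\tag{9}$$

Color the points by independent fair coins. The two color sums $R,R'$ are i.i.d. Averaging over the colors gives

$$\mathsf E\sum_mz_m(1-z_m)=4\,\mathsf E\frac{RR'}{(R+R')^2}.$$

We bound this by binning, in the spirit of [13]. For $i\in\mathbb Z$, let $q_i=\Pr(b^{i+1}<R\le b^i)$. Then

$$\mathsf E\frac{RR'}{(R+R')^2}\le\sum_{i,j}q_iq_jb^{|i-j|-1}\le\frac{1+b}{b(1-b)}\sum_iq_i^2.$$

If $R$ and $R'$ fall in the same bin, then each is at least $b$ times the other. In that case the process is nonempty and $E$ fails. Hence $\sum_iq_i^2\le1-e^{-u}-\Pr(E)$. Substituting in (9) and using $c\le c_b$ proves (8).

We now apply (8) to restrictions of $\nu$, as in the feasibility condition for reduced-form auctions [14]. Restricting $\nu$ can only increase $w$. For $t\in[0,1)$, restrict it to $\{w>t\}$, a set of mass $u_t$. Then

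$$\int(w-t)^+d\nu\le1-e^{-u_t}-tu_t\le\int_0^\infty(e^{-s}-t)^+ds.$$

Finally, use the identity $-\log(1-w)=w+\int_0^1(w-t)^+(1-t)^{-2}dt$. It gives

$$\int-\log(1-w)\,d\nu\le\int_0^\infty-\log(1-e^{-s})\,ds=\frac{\pi^2}6.$$

The reverse inequality for $\Psi(b,c)$ follows from Lemma 1. ∎

## Appendix E: Proof of Lemma 5

We use two standard results.

- *Harris inequality* [12]. Bounded nondecreasing functionals of a Poisson process are positively correlated.
- *Efron–Stein inequality* [15]. Let $Z$ be a square-integrable function of independent variables, and let $Z^{(j)}$ be its value after resampling variable $j$. Then $\operatorname{Var}Z\le\sum_j\mathsf E[((Z-Z^{(j)})^+)^2]$.

Put $\Lambda=\log^4M$ and $\eta=1/\log M$. Since $\Psi(b,c)>1$, we have $L\le M\log M$. All estimates below are uniform in $L$ and in the law of $\mathbf v_1$.

*Step 1: making the transmissions sparse.* If $M\Pr(v_{l,1}>0)\le\Lambda$, set $\theta_l=0$. Otherwise choose $\theta_l>0$, by continuity, so that

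$$M\,\mathsf E\min(v_{l,1}/\theta_l,1)=\Lambda.$$

Call an entry *small* if $v_{l,m}<\theta_l$. Independently replace each small entry by $\theta_l$ with probability $v_{l,m}/\theta_l$, and by zero otherwise. Leave the other entries unchanged. Denote the resulting quantities by $v',I',\gamma'$. The vectors $\mathbf v'_m$ are i.i.d., and $\Pr(v'_{l,m}>0)\le\Lambda/M$.

For $\theta_l>0$, consider $\sum_{j\ne m}\min(v_{l,j}/\theta_l,1)$ and its primed version. Both are sums of independent $[0,1]$ variables, with total mean $\Lambda(1-1/M)$. By the Chernoff bound, both lie in $[(1-\eta)\Lambda,(1+\eta)\Lambda]$, except with probability $e^{-\Omega(\log^2M)}$. Also $(v_{l,j}-\theta_l)^+=(v'_{l,j}-\theta_l)^+$. Thus, with high probability, for all $l$ and $m$,

$$I'_{l,m}\le(1+3\eta)I_{l,m},\qquad I_{l,m}\ge\Lambda\theta_l/2.\tag{10}$$

Condition on original vectors that satisfy the second inequality. Let $Y_m=\sum_lv'_{l,m}/I_{l,m}$ and $G_m=\sum_l\gamma_{l,m}$, with both sums over the small entries of terminal $m$. The terms of $Y_m$ are independent and lie in $[0,2/\Lambda]$, and $\mathsf EY_m=G_m$.

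Since $e^{-t}\le1-(1-\eta)t$ for $0\le t\le2\eta$, we have $\mathsf EM^{-Y_m}\le M^{-(1-\eta)G_m}$. Hence

$$\Pr\big(Y_m\le(1-\eta)G_m-2\big)\le M^{-2}.$$

Combining this with (10), we find that with high probability, for all $l$ and $m$,

$$\gamma_{l,m}\le\max\{(1+3\eta)\gamma'_{l,m},\,2/\Lambda\},\qquad \sum_l\gamma_{l,m}\le\frac{1+3\eta}{1-\eta}\sum_l\gamma'_{l,m}+3.\tag{11}$$

*Step 2: marking terminals.* The expected number of nonzero entries of $\mathbf v'_m$ is at most $\log^5M$. Call $m$ *light* if this number is at most $\log^6M$. By Markov's inequality, a given terminal is light with probability $1-o(1)$.

Set $\mathbf v''_m=\mathbf v'_m$ for light terminals, and $\mathbf v''_m=0$ for the rest. Define $\gamma''$ accordingly. A light terminal has $\gamma'_{l,m}\le\gamma''_{l,m}$ for all $l$.

Draw independent standard exponentials $\zeta_m$. Call $m$ *marked* if it is light and

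$$b\max_l\gamma''_{l,m}\le1,\qquad c\sum_l\gamma''_{l,m}\le\zeta_m.$$

With high probability, $\max_m\zeta_m\le(1+\delta/2)\log M$. On this event and (11), every marked terminal satisfies (5) for large $M$. It remains to show that the number $Z$ of marked terminals is positive with high probability.

*Step 3: the mean.* We have

$$\Pr(1\text{ is marked})=\mathsf E\Big[\mathbf 1\{1\text{ is light}\}\prod_lf(\gamma''_{l,1})\Big].$$

Replace the $M-1$ other terminals by a Poisson number of independent copies, with mean $M'=(1-\epsilon/2)M$. This number exceeds $M-1$ with probability $e^{-\Omega(M)}$. The product is nondecreasing in the interference, so the replacement increases the expectation by at most that amount.

The interference on subcarrier $l$ now has the law of $V_{\nu_l}$, where $\nu_l$ is $M'$ times the law of $v''_{l,1}$ restricted to $(0,\infty)$. Given $\mathbf v''_1=\mathbf v$, the Harris inequality bounds the expected product below by $e^{-Q(\mathbf v)}$, where

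$$Q(\mathbf v)=\sum_l-\log\mathsf Ef(v_l/V_{\nu_l}).$$

By the definition of $\Psi(b,c)$,

$$\mathsf EQ(\mathbf v''_1)\le\frac{L\,\Psi(b,c)}{M'}\le(1-\epsilon/2)\log M.$$

Markov's inequality gives $Q(\mathbf v''_1)\le(1-\epsilon/4)\log M$ with probability at least $\epsilon/4$. Consequently

$$\mathsf EZ\ge(\epsilon/4-o(1))\,M^{\epsilon/4}.\tag{12}$$

*Step 4: the variance.* Call $m$ and $j$ *neighbors* if $m=j$, or if $v''_{l,m}v''_{l,j}>0$ for some $l$. Except with probability at most $Le^{-\Lambda/3}$, every subcarrier has at most $2\Lambda$ nonzero entries. Each terminal then has at most $\Delta=1+2\Lambda\log^6M$ neighbors.

Regard $Z$ as a function of the independent pairs $(\mathbf v'_j,\zeta_j)$. Resampling pair $j$ can remove marks only from the original neighbors of $j$. For any other terminal, the interference on its occupied subcarriers can only increase.

On the event above, we therefore have $(Z-Z^{(j)})^+\le\Delta$ and $\sum_j(Z-Z^{(j)})^+\le\Delta Z$. The Efron–Stein inequality gives

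$$\operatorname{Var}Z\le\Delta^2\,\mathsf EZ+M^3Le^{-\Lambda/3}.$$

By (12) and Chebyshev's inequality, $\Pr(Z=0)\to0$. ∎

## Appendix F: Proof of Lemma 6

Choose $p>3$ so that $\beta'=\beta p/(p-3)<1$. Below, $C$ denotes constants depending only on $\beta$, and norms are taken with respect to $\mu$.

For a bounded Borel function $\phi\ge0$ and $A>0$, define

$$\mathcal M\phi(g)=\sup_{s\in[0,1]}\ \sup_{W\in\mathcal W(g,s)}e^{-As/p}\int\phi\,dW.$$

Write $u=\sqrt{\beta s}\,g\,\omega$ and $z=2s\tau$, with $|\omega|\le1$ and $\tau\in[0,1]$. The expression is continuous in $(s,\omega,\tau)$. The supremum can thus be taken over a countable set, and it is measurable.

*Reduction to one coordinate.* We will show that, for large $A$,

$$\|\mathcal M\phi\|_p\le\|\phi\|_p.\tag{13}$$

Let $\mathcal M_l$ act on coordinate $l$. Moving each supremum inside the preceding integrals bounds the integrand of the lemma by $(\mathcal M_1\cdots\mathcal M_L\mathbf 1_D)^p$. By (13) and Fubini's theorem, each $\mathcal M_l$ does not increase the $L^p(\mu^{\otimes L})$ norm. So (13) implies the lemma.

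*Normalization.* We may assume that $\int\phi\,d\mu=1$. Write $\phi=1+\chi$, and put $Q=\|\chi\|_2^2+\|\chi\|_p^p$. There is a $c_p>0$ such that

$$(1+x)^p\ge1+px+c_p(x^2+|x|^p)\qquad\text{for }x\ge-1.$$

Indeed, the ratio of $(1+x)^p-1-px$ to $x^2+|x|^p$ is positive and continuous away from zero, and has positive limits at zero and infinity. It follows that

$$\|\phi\|_p^p\ge1+c_pQ.\tag{14}$$

*Two Gaussian estimates.* Fix $g$, $s$ and $W=\mathcal{CN}(u,1+z)\in\mathcal W(g,s)$. Put

$$t=|g|^2,\qquad \ell=\frac{dW}{d\mu},\qquad h=\Big(\int\chi\,dW\Big)^+.$$

For $\alpha>1$ with $(\alpha-1)z<1$, completing the square gives

$$\int\ell^\alpha d\mu=\frac{(1+z)^{1-\alpha}}{1-(\alpha-1)z}\exp\left(\frac{\alpha(\alpha-1)|u|^2}{1-(\alpha-1)z}\right).$$

Take $\alpha=p/(p-1)$, and use $z\le2$ and $|u|^2\le\beta t$. Hölder's inequality gives

$$h^p\le Ce^{\beta't}Q.\tag{15}$$

If $(1+t)s\le1/4$, then $z\le1/2$ and $|u|^2\le1/4$. Taking $\alpha=2$ then gives $\|\ell-1\|_2^2\le C(1+t)s$. Since $\int\chi\,d\mu=0$, the Cauchy–Schwarz inequality yields

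$$h^2\le C(1+t)s\,\|\chi\|_2^2.\tag{16}$$

*Bounding the gain.* Put $G=e^{-As}(1+h)^p-1$, and let $A\ge4p$. We need only consider $G>0$, which implies $As<ph$.

Suppose first that $(1+t)s\le1/4$. Substituting $s<ph/A$ in (16) gives $h\le C(1+t)Q/A$. Raising (16) to the power $p/2$ and using $\|\chi\|_2\le\|\chi\|_p$ gives $h^p\le C(1+t)sQ$. Since $se^{-As}\le1/A$,

$$G\le Ce^{-As}(h+h^p)\le\frac{C(1+t)Q}A.$$

Suppose next that $(1+t)s>1/4$. Then $h>As/p>1/(1+t)$, so $1+h\le(2+t)h$. By (15),

$$G\le C(2+t)^p\exp\left(\beta't-\frac A{4(1+t)}\right)Q.$$

Neither bound depends on $s$ or $W$. Under $\mu$, the variable $t$ is a standard exponential. Hence

$$\|\mathcal M\phi\|_p^p\le1+CQ\int_0^\infty\left[\frac{1+t}A+(2+t)^pe^{\beta't-A/(4(1+t))}\right]e^{-t}\,dt.$$

Because $\beta'<1$, the integral tends to zero as $A\to\infty$, by dominated convergence. Choose $A=A_\beta$ so that the right side is at most $1+c_pQ$. Comparison with (14) proves (13). ∎
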